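\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prob}[1]{\mathbb{P}\left\{ #1 \right\}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}

\title{On the Worst-Case Cost of the Ambient Dimension for the Fast JL Embedding $BDHD'$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian matrix with $\mathcal{O}(W^2/\varepsilon^2)$ rows embeds a set of unit vectors of Gaussian width $W$ with distortion $\varepsilon$, whatever the ambient dimension $d$. Boahen, Boedihardjo, Chiclana and Iwen sought such a bound for the fast $k\times d$ matrix $A=BDHD'$, where $B$ is a $4$-wise independent code matrix, $H$ is the Walsh-Hadamard matrix, and $D,D'$ are random sign matrices. Sun and Xu then showed that some dependence on $d$ is unavoidable. We determine this dependence. For large $d$, $\log_2^4 d\le k\le\sqrt{d/(4\log_2 d)}$ and $2\le W\le d^{1/5}$, the largest expected distortion, over all such $B$ and all sets of width at most $W$, has order
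\[
\frac{W}{\sqrt k}+\frac{W^2\sqrt{\log d}}{k}.
\]
In this range, $\Theta(W^2/\varepsilon^2+W^2\sqrt{\log d}/\varepsilon)$ rows are therefore sufficient and, in the worst case, necessary. For smaller $k$ the upper bound holds with an extra factor $\sqrt{\log\log d}$ in its first term. We also prove matching bounds for finite sets, and show that the exponents $4/3$ and $3/4$ in the two theorems of Boahen et al.\ are optimal for this class of matrices.
\end{abstract}

\section{Introduction}

By the Johnson-Lindenstrauss (JL) lemma \cite{JL}, any $N$ points of $\R^d$ can be mapped linearly into dimension $k=\mathcal{O}(\varepsilon^{-2}\log N)$ so that all squared distances change by a factor between $1-\varepsilon$ and $1+\varepsilon$. For a $k\times d$ matrix $A$ and a set $S$ of unit vectors, define the \textbf{distortion}
\[
\Delta(S)=\sup_{x\in S}\big|\|Ax\|_2^2-1\big|.
\]
Then $A$ is an $\varepsilon$-JL embedding of a set exactly when its distortion on the normalized differences of that set is at most $\varepsilon$. For infinite sets, the role of $\sqrt{\log N}$ is played by the \textit{Gaussian width} $w(S)=\E\sup_{x\in S}\ip{g}{x}$, where $g$ is a standard Gaussian vector. If $w(S)\le W$ and $W\geq 1$, then a normalized Gaussian matrix has expected distortion $\mathcal{O}(W/\sqrt k+W^2/k)$ \cite{Gordon}. The dimension $d$ does not appear.

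For matrices that can be applied quickly, the usual route to a bound in terms of $W$ passes through the Restricted Isometry Property \cite{KW,KMR,ORS,Mendelson}. It leads to $\varepsilon^{-2}W^2$ rows times several logarithmic factors, at least one of which is $\log d$. To avoid this, Boahen, Boedihardjo, Chiclana and Iwen \cite{BBCI} studied the one-round version
\begin{equation}\label{eq:A}
A=BDHD'
\end{equation}
of the transform of Ailon and Liberty \cite{AL}. Here $B$ is a $k\times d$ $4$-wise independent code matrix, $H$ is the Walsh-Hadamard matrix, and $D,D'$ are independent diagonal matrices of random signs (see Section~\ref{sec:prelim}). They proved that for every unit vector $x$ and every $t>0$,
\begin{equation}\label{eq:BBCItail}
\prob{|\|Ax\|_2-1|>t}\le C\exp(-ck^{2/3}t^{4/3}).
\end{equation}
They deduced that $\Delta(S)\le\varepsilon$ with constant probability once
\begin{equation}\label{eq:BBCIchain}
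k\ge C\varepsilon^{-4}\Big(1+\sum_{j\ge0}2^{-j}\big(\log N(S,\|\cdot\|_2,2^{-j})\big)^{3/4}\Big)^2 ,
\end{equation}
where $N$ denotes the covering number. This bound is free of $d$, but it is not controlled by $w(S)$.

Sun and Xu \cite[Theorem 1.3]{SX} recently showed that no function of the width alone can suffice for a transform with two Hadamard blocks, such as \eqref{eq:A}. For each fixed $k$ and $d\to\infty$, they found sets of bounded width whose distortion exceeds $1$ with probability tending to one. Positive results are known for other constructions, which use a third block \cite{SX} or a random permutation \cite{Chiclana}. For \eqref{eq:A} itself, this leaves the question of how many rows are really needed. We show that the cost of the ambient dimension is $\sqrt{\log d}$, and that it falls on the second-order term.

Throughout, $d=2^\ell$, so that $\ell=\log_2d$, and $c,C>0$ denote universal constants.

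\begin{theorem}\label{thm:width}
Let $A$ be as in \eqref{eq:A}, with any $4$-wise independent code matrix $B$. If $S$ is a set of unit vectors with $w(S)\le W$ and $W\ge1$, then
\[
\E\Delta(S)\le C\Big(\kappa\frac{W}{\sqrt k}+\frac{W^2\sqrt{\ell}}{k}\Big),
\qquad\text{where}\quad
\kappa=\begin{cases}1&\text{if }k\ge\ell^4,\\ \sqrt{\log\ell}&\text{if }k<\ell^4.\end{cases}
\]
\end{theorem}

Thus, for $k\ge\ell^4$, the expected distortion is at most $\varepsilon$ as soon as
\begin{equation}\label{eq:rows}
k\ge C\Big(\frac{W^2}{\varepsilon^2}+\frac{W^2\sqrt{\log d}}{\varepsilon}\Big).
\end{equation}
When $\varepsilon\le1/\sqrt{\log d}$, the right side is the Gaussian number of rows. The factor $\kappa$ does not affect \eqref{eq:rows} when $\varepsilon\ge(\log\ell)/\sqrt\ell$, and we do not know whether it can always be removed. It is not needed if finite sets are measured by their cardinality.

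\begin{theorem}\label{thm:finite}
Let $A$ be as in Theorem~\ref{thm:width}. If $p\ge1$ and $S$ consists of at most $e^p$ unit vectors, then
\[
\E\Delta(S)\le C\Big(\sqrt{\frac pk}+\frac{p\sqrt{\min\{p,\ell\}}}{k}\Big).
\]
\end{theorem}

In particular, $\mathcal{O}(\varepsilon^{-2}\log N+\varepsilon^{-1}\log^{3/2}N)$ rows suffice for $N$ points in any dimension, whereas \eqref{eq:BBCItail} gives $\mathcal{O}(\varepsilon^{-2}\log^{3/2}N)$. Our third result provides the matching lower bounds.

\begin{theorem}\label{thm:lower}
Let $d$ exceed a universal constant, and let $\sqrt\ell\le k\le\sqrt{d/(4\ell)}$.
\begin{enumerate}[(i)]
\item There is a $k\times d$ $4$-wise independent code matrix $B$ such that, for every $2\le W\le d^{1/5}$, some set $S$ of unit vectors with $w(S)\le W$ satisfies
\[
\E\Delta(S)\ge c\Big(\frac{W}{\sqrt k}+\frac{W^2\sqrt\ell}{k}\Big).
\]
\item For every $5\le p\le d^{2/5}$, there are a $k\times d$ $4$-wise independent code matrix $B$ and a set $S$ of at most $e^p$ unit vectors with
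\[
\E\Delta(S)\ge c\Big(\sqrt{\frac pk}+\frac{p\sqrt{\min\{p,\ell\}}}{k}\Big).
\]
\end{enumerate}
\end{theorem}

These bounds concern the worst choice of $B$. Example~\ref{ex:BCH} shows that the dual BCH matrices, on which \cite{AL} is based, attain (i) for infinitely many $k$ and $d$. Example~\ref{ex:exponents} shows that the exponents in \eqref{eq:BBCItail} and \eqref{eq:BBCIchain} cannot be improved.

The lower bound refines the mechanism of \cite{SX}, where cosets of a subgroup with large Walsh coefficients are used to perturb a fixed vector. Our subgroup is small and meets only about $\sqrt{\log d}$ of the row indices. An earlier lower bound in the same spirit, for Toeplitz matrices, is due to Freksen and Larsen \cite{FL}. The upper bounds treat $\|Ax\|_2^2$ as a chaos process and use Maurey's covering argument, as in \cite{KMR}. The new ingredients are Proposition~\ref{prop:pairs}, which produces the factor $\sqrt{\log d}$, and Lemma~\ref{lem:noloss}, which keeps $d$ out of the first-order term.

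\section{Preliminaries}\label{sec:prelim}

We first fix notation, and then list the standard tools that we use.

\subsection{Definitions}

We write $X\lesssim Y$ for $X\le CY$. Logarithms are natural, and $\|M\|$ and $\|M\|_F$ are the operator and Frobenius norms. The number $N(T,\|\cdot\|,u)$ is the least size of a $u$-net of $T$ contained in $T$. We write $\xi$ for a vector of independent uniform signs, and $g,g'$ for independent standard Gaussian vectors in $\R^d$.

Coordinates are indexed by the group $G=\F_2^\ell$, and $H_{ab}=d^{-1/2}(-1)^{\ip ab}$. As in \cite{AL}, a \textit{code matrix} $B$ consists of the rows of $\sqrt{d/k}\,H$ indexed by a $k$-element set $\Omega\subset G$. For $k\ge4$, it is \textit{$4$-wise independent} if, on any four rows, the sixteen sign patterns occur equally often among the columns. Equivalently, any four distinct elements of $\Omega$ are linearly independent. In particular $\ell\ge4$, and
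\begin{equation}\label{eq:sidon}
\text{each nonzero $a\in G$ equals $\omega+\omega'$ for at most one unordered pair $\{\omega,\omega'\}\subset\Omega$.}
\end{equation}
We identify $\R^k$ with the space $\R^\Omega$ of vectors supported on $\Omega$.

Put $(y*z)_a=\sum_by_bz_{a+b}$ and $\hat y=\sqrt d\,Hy$. Convolution with $y$ is the matrix $H\diag(\hat y)H$. We use the norms
\[
|y|_r=\Big(\frac1d\sum_b|\hat y_b|^r\Big)^{1/r},
\]
which satisfy $|y|_2=\|y\|_2$, $|y|_4^4=\|y*y\|_2^2$ and $|y|_4^4\le\|y\|_1^2\|y\|_2^2$.

For $z\in\R^d$, let $M_z$ be the $k\times d$ matrix $(z_{\omega+b})_{\omega\in\Omega,\,b\in G}$. Thus $M_z^Tv=v*z$ for $v\in\R^\Omega$. If $D=\diag(\xi)$, then $(HDH)_{ab}=d^{-1/2}(H\xi)_{a+b}$, and so
\begin{equation}\label{eq:conv}
\sqrt k\,Ax=M_{D'x}H\xi .
\end{equation}
Let $\Pi_z$ be the spectral projection of $M_zM_z^T$ for the eigenvalues larger than $2$. We split $M_z=M_z^++M_z^-$, where $M_z^+=\Pi_zM_z$. Then $\|M_z^-\|\le\sqrt2$.

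Finally, for $p\ge1$ set
\[
L=\sqrt\ell,\qquad \theta(p)=pL+\sqrt{pk},\qquad F=\{y:|y|_4\le1\},\qquad K_p=\{y:\|y\|_2\le1,\ \|y\|_1\le\sqrt p\}.
\]
A set $\cZ$ of unit vectors is \textit{$p$-regular} if $|\cZ|\le e^p$ and $\cZ\subset6(F+K_p)$. Its elements satisfy $|z|_4\le12p^{1/4}$.

\subsection{Supporting Results}

\begin{proposition}[Gaussian tools; see \cite{Vershynin,TalBook}]\label{prop:gauss}\leavevmode
\begin{enumerate}[(a)]
\item If $f_1,\dots,f_N$ are $\beta$-Lipschitz, then $\max_i(f_i(g)-\E f_i(g))$ has mean at most $\beta\sqrt{2\log N}$, and it exceeds $\beta\sqrt{2(\log N+s)}$ with probability at most $e^{-s}$.
\item For a centered Gaussian vector $X$, the quantity $\E\sup_{y\in T}\ip Xy$ is monotone in the covariance of $X$.
\item (Dudley) $w(T)\lesssim\int_0^\infty\sqrt{\log N(T,\|\cdot\|_2,u)}\,du$.
\item (Majorizing measures) There are sets $T_j\subset T$ with $|T_j|\le2^{2^j}$ and $\sup_{x\in T}\sum_{j\ge0}2^{j/2}\dist(x,T_j)\lesssim w(T)$.
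\end{enumerate}
\end{proposition}

We use (a) freely. In particular, $e^{Cp}$ vectors of norm at most $\beta$ have width $\lesssim\beta\sqrt p$.

\begin{proposition}[Tools for random signs]\label{prop:signs}\leavevmode
\begin{enumerate}[(a)]
\item (Talagrand \cite{Tal95}) If $\mathcal C$ is convex, then $\prob{\xi\in\mathcal C}\prob{\dist(\xi,\mathcal C)>s}\le e^{-s^2/16}$. If $f$ is convex and $1$-Lipschitz, then $\prob{|f(\xi)-\E f(\xi)|>s}\le Ce^{-cs^2}$.
\item (Decoupling \cite[Theorem 8.11]{FR}) If $\mathcal Q$ is a bounded set of matrices and $\tilde\xi$ is an independent copy of $\xi$, then $\E\sup_{Q\in\mathcal Q}|\xi^TQ\xi-\tr Q|\le4\,\E\sup_{Q\in\mathcal Q}|\xi^TQ\tilde\xi|$.
\item (Hanson-Wright; see \cite{Vershynin}) With probability at least $1-2e^{-s}$, we have $|\xi^TQ\xi-\tr Q|\lesssim\sqrt s\|Q\|_F+s\|Q\|$.
\item (Sudakov minoration \cite{TalBook}) If $y_1,\dots,y_r$ are orthonormal and $\|y_i\|_\infty\le\beta$, then $\E\max_i\ip{\xi}{y_i}\gtrsim\min\{\sqrt{\log r},1/\beta\}$.
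\item (Bonami; see \cite{ODonnell}) A polynomial $f$ of degree at most two satisfies $\E f(\xi)^4\le81(\E f(\xi)^2)^2$.
\end{enumerate}
\end{proposition}

\begin{lemma}[Maurey; see \cite{KMR}]\label{lem:maurey}
Let $\|\cdot\|$ be a seminorm on $\R^d$ such that $\E\|\sum_{i\le m}\xi_ie_{a_i}\|\le\beta\sqrt m$ for all $m$ and all $a_1,\dots,a_m\in G$. If $T\subset\{y:\|y\|_1\le R\}$, then $\log N(T,\|\cdot\|,u)\lesssim\ell\beta^2R^2/u^2$ for all $u>0$.
\end{lemma}

\section{Proofs of the Upper Bounds}

The independence of $B$ enters only through the following consequences of \eqref{eq:sidon}. Part (a) corresponds to \cite[Lemma 5.1]{AL}.

\begin{lemma}\label{lem:sidon}
Let $v\in\R^\Omega$ and $z\in\R^d$.
\begin{enumerate}[(a)]
\item $|v|_4^4\le3\|v\|_2^4$ and $\|v*z\|_2\le2\|v\|_2|z|_4$. Hence $\|M_z\|\le2|z|_4$.
\item $\|v*z\|_2^2\le\|v\|_2^2\|z\|_2^2+2\|v\|_\infty^2\|z\|_1^2$.
\item If $\|z\|_2=1$, then the eigenvalues of $M_zM_z^T$ that exceed $2$ have sum at most $4|z|_4^4$.
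\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:sidon}, the vector $v*v$ equals $\|v\|_2^2$ at $0$, equals $2v_\omega v_{\omega'}$ at $\omega+\omega'\ne0$, and vanishes elsewhere. This gives the first claim in (a), and H\"older's inequality gives the second. Part (b) follows from $\|v*z\|_2^2=\ip{v*v}{z*z}$ and $\|z*z\|_1\le\|z\|_1^2$.

The entries of $M_zM_z^T$ are $(z*z)_{\omega+\omega'}$. By \eqref{eq:sidon}, its eigenvalues $\lambda$ therefore satisfy $\sum(\lambda-1)^2\le2\|z*z\|_2^2$. Since $\lambda\le2(\lambda-1)^2$ for $\lambda>2$, we get (c).
\end{proof}

The flattening lemma of \cite{BBCI} says that $|D'x|_4\lesssim p^{1/4}$ outside an event of probability $e^{-p}$. We need to know in addition that any excess over a constant comes from a vector with small $\ell_1$ norm.

\begin{lemma}\label{lem:regular}
If $X$ consists of at most $e^p$ unit vectors, then $D'X$ is $p$-regular with probability at least $1-2e^{-p}$.
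\end{lemma}

\begin{proof}
Write $D'=\diag(\xi')$ and fix $x\in X$. The set $\mathcal C=\{\eta\in[-1,1]^d:|\diag(\eta)x|_4\le2\}$ is closed and convex. Since $\E|D'x|_4^4\le3$, we have $\prob{\xi'\in\mathcal C}\ge1/2$. By Proposition~\ref{prop:signs}(a), with probability at least $1-2e^{-2p}$ we can write $\xi'=\eta+h$ with $\eta\in\mathcal C$ and $\|h\|_2\le6\sqrt p$. Then $\|h\|_\infty\le2$. So $\diag(h)x$ has Euclidean norm at most $2$, and $\ell_1$ norm at most $6\sqrt p$. Thus $D'x\in2F+6K_p$, and a union bound finishes the proof.
\end{proof}

The next estimate is the source of the factor $L=\sqrt{\log_2d}$.

\begin{proposition}\label{prop:pairs}
Let $p\ge 1$, and let $\mathcal P$ be a set of at most $e^p$ pairs $(v,z)$ with $v\in\R^\Omega$, $\|v\|_2\le1$ and $z\in F+K_p$. Then
\[
w(\{v*z:(v,z)\in\mathcal P\})\lesssim\sqrt{\theta(p)}.
\]
\end{proposition}

\begin{proof}
We split each $v*z$ into several parts and add up their widths. By Lemma~\ref{lem:sidon}(a), the components of the vectors $z$ in $F$ contribute $\mathcal O(\sqrt p)$. So we may assume that $z\in K_p$.

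\emph{Step 1: making $v$ sparse.} Let $v''$ consist of the entries of $v$ of modulus at most $\sqrt{L/p}$. Lemma~\ref{lem:sidon}(b) gives $\|v''*z\|_2^2\le1+2L$, so these parts contribute $\mathcal O(\sqrt{pL})$. We may therefore assume that $v$ lies in the set $\Sigma$ of $m$-sparse vectors in the unit ball of $\R^\Omega$, where $m=\min\{k,\lfloor p/L\rfloor\}$. If $m=0$ we are done. Otherwise, put
\[
u_0=\ell^{1/3},\qquad h=m\log(3eku_0/m).
\]
The volumetric bound gives a Euclidean $(1/u_0)$-net of $\Sigma$ of size at most $e^h$. Since $m\le p/L$ and $u_0^2=L^{4/3}$, Young's inequality yields
\begin{equation}\label{eq:h}
u_0^2h\lesssim pL^{1/3}\big(\log(eL)+\log(e+k/p)\big)\lesssim p\big(L+\log^{3/2}(e+k/p)\big)\lesssim\theta(p).
\end{equation}

\emph{Step 2: reducing $|z|_4$ to $u_0$.} By Khintchine's inequality, Lemma~\ref{lem:maurey} applies to $|\cdot|_{16}$ with $\beta\lesssim1$. Also $|y|_4\le\|y\|_2^{3/7}|y|_{16}^{4/7}$. Hence
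\[
\log N(K_p,|\cdot|_4,u)\lesssim p\ell u^{-7/2}.
\]
Let $u_j=u_02^{(3/2)^j-1}$, and let $J$ be the first index with $u_J\ge d^{1/4}$. Then $J\lesssim\log\ell\lesssim u_0$. For $j<J$, let $\pi_jz$ be a nearest point to $z$ in a smallest $u_j$-net of $K_p$ for $|\cdot|_4$. Put $\pi_Jz=0$, and note that $|z|_4\le u_J$.

Consider $f_y(g)=\sup_{v\in\Sigma}\ip g{v*y}$, which is a $2|y|_4$-Lipschitz function of $g$. It is the Euclidean norm of the $m$ entries of $M_yg$ of largest modulus. For $\|y\|_2=1$, each entry of $M_yg$ is standard normal, so Jensen's inequality gives
\[
\frac{\E f_y(g)^2}{4m}\le\log\Big(\frac1m\sum_{\omega\in\Omega}\E e^{(M_yg)_\omega^2/4}\Big)=\log\frac{\sqrt2k}{m}.
\]
Thus $\E f_y(g)\le2\sqrt h\|y\|_2$ for all $y$. The increments $y=\pi_jz-\pi_{j+1}z$ satisfy $\|y\|_2\le2$ and $|y|_4\le2u_{j+1}$, and they sum to $\pi_0z$. Proposition~\ref{prop:gauss}(a) now gives
\[
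w(\{v*\pi_0z\})\lesssim J\sqrt h+\sum_{j<J}u_{j+1}\sqrt{p\ell}\,u_j^{-7/4}\lesssim u_0\sqrt h+\sqrt{p\ell}\,u_0^{-3/4}=u_0\sqrt h+\sqrt{pL}.
\]

\emph{Step 3: the remainder.} Let $y=z-\pi_0z$, so that $y\in2K_p$ and $|y|_4\le u_0$. Replacing $v$ by a nearest point of the net of $\Sigma$ moves $v*y$ by at most $2$, which costs $\mathcal O(\sqrt p)$ in width. Let $U$ be the resulting set of vectors $v*y$.

Fix a point $v$ of the net and $u>0$. For every $x\in\R^d$,
\[
\|v*x\|_2^2\le u^2\|x\|_2^2+\|x\|_{v,u}^2,\qquad\text{where}\quad\|x\|_{v,u}^2=\frac1d\sum_{b:\,|\hat v_b|>u}\hat v_b^2\hat x_b^2 .
\]
This seminorm is Hilbertian, and $\|e_a\|_{v,u}^2\le|v|_4^4/u^2\le3/u^2$. So Lemma~\ref{lem:maurey} applies with $\beta^2=3/u^2$. The vectors $y$ paired with $v$ thus have a $u$-net for $\|\cdot\|_{v,u}$ of size at most $\exp(Cp\ell/u^4)$. Their differences have Euclidean norm at most $4$, and therefore
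\[
\log N(U,\|\cdot\|_2,5u)\lesssim\min\{p,\ h+p\ell/u^4\}.
\]
The diameter of $U$ is at most $4u_0$. Splitting Dudley's integral at $u=\ell^{1/4}$ gives $w(U)\lesssim\sqrt{pL}+u_0\sqrt h$. The result follows from \eqref{eq:h}.
\end{proof}

\begin{lemma}\label{lem:split}
If $\cZ$ is $p$-regular, then with probability at least $1-2e^{-\sqrt p}$,
\[
\max_{z\in\cZ}\|M_z^-g\|_2\lesssim\sqrt k+\sqrt p\qquad\text{and}\qquad\max_{z\in\cZ}\|M_z^+g\|_2^2\lesssim\min\{\theta(p),p^{3/2}\}.
\]
\end{lemma}

\begin{proof}
The first bound follows from $\|M_z^-\|\le\sqrt2$ and Proposition~\ref{prop:gauss}(a).

By Lemma~\ref{lem:sidon}(c), $\Pi_z$ has rank $\mathcal O(p)$. Hence $\|M_z^+g\|_2\le2\max_v\ip g{v*z}$, where $v$ runs over a $\frac12$-net of the unit ball of the range of $\Pi_z$, of size at most $e^{Cp}$. Proposition~\ref{prop:pairs}, with $(C+1)p$ in place of $p$, shows that $\E\max_z\|M_z^+g\|_2\lesssim\sqrt{\theta(p)}$. This mean is also $\mathcal O(p^{3/4})$, because $\|v*z\|_2\lesssim p^{1/4}$. Finally, $\max_z\|M_z^+g\|_2$ is $\mathcal O(p^{1/4})$-Lipschitz. So it exceeds its mean by $C\sqrt p$ with probability at most $e^{-\sqrt p}$.
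\end{proof}

Proposition~\ref{prop:pairs} handles the worst directions $v$. For the first-order term we must show that a typical direction costs much less, and we use the following lemma. Its proof describes a sparse eigenvector by random samples. Only the first few samples cost $\log d$ each, since they help to locate the later ones. The final passage from entropy to width is in the spirit of Russo and Zou \cite{RZ}.

\begin{lemma}\label{lem:noloss}
Let $P$ be a positive semidefinite $d\times d$ matrix with $\|P\|\le1$. Suppose that its diagonal entries equal $\mu$ and that its other entries have modulus at most $\rho$. Let $p$ be a positive integer, and let $\cZ\subset K_p$ with $|\cZ|\le2e^p$. Then
\[
w(P^{1/2}\cZ)\lesssim\delta^{1/4}\sqrt p,\qquad\text{where}\quad\delta=\mu+\ell^{-1/2}+\sqrt{\rho\ell\log\ell}.
\]
\end{lemma}

\begin{proof}
The claim is clear if $\delta>1$, so let $\delta\le1$. If $p\le\ell$, then $\ip{Pz}z\le\mu+\rho p\le2\delta$ on $K_p$, and we are done. Assume that $p>\ell$.

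\emph{Step 1: reduction to eigenvectors.} Sort the entries of each $z\in\cZ$ by decreasing modulus and cut them into blocks of length $p$, the last possibly shorter. The Euclidean norms of the blocks sum to at most $\|z\|_2+\|z\|_1/\sqrt p\le2$. With $X=P^{1/2}g$, we obtain
\[
w(P^{1/2}\cZ)\le2\,\E\max_{I\in\mathcal I}\|X_I\|_2 ,
\]
where $\mathcal I$ is a family of at most $2de^p\le e^{3p}$ sets, each of size at most $p$.

Let $R=P-\mu\,\mathrm{Id}$. Then $\|R\|\le1$, $|R_{ab}|\le\rho$ for all $a,b$, and $\sum_aR_{ab}^2\le(P^2)_{bb}\le\mu$. Let $E_I\subset\R^I$ be spanned by the eigenvectors of $R_{I\times I}$ with eigenvalue at least $\delta$. The component of $X_I$ orthogonal to $E_I$ has covariance at most $2\delta\,\mathrm{Id}$, so these components contribute $\mathcal O(\sqrt{\delta p})$.

It remains to bound $\E\sup_{z\in\mathcal E}\ip Xz$, where $\mathcal E$ is the union of the unit balls of the spaces $E_I$. Note that $\mathcal E\subset K_p$. By inverting $R_{I\times I}$ on $E_I$, we can assign to each $z\in\mathcal E$ a vector $z^*\in\mathcal E$ such that
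\begin{equation}\label{eq:eigen}
(Rz^*)_a=\delta z_a\quad\text{whenever }z_a\ne0 .
\end{equation}

\emph{Step 2: sampling.} For real $0<m\le p$ and $z\in\mathcal E$, put $\sigma=\sqrt p/m$ and $n_a=|z_a|/\sigma$. Then $\sum_an_a\le m$. Let $[z]_m$ be the random vector with entries $\sigma\,\mathrm{sgn}(z_a)N_a$, where the $N_a$ are independent Poisson variables with means $n_a$. Its entries have means $z_a$ and variances $\sigma|z_a|$.

Let $\eta(m)$ be the supremum of the Shannon entropy $\Ent([z]_m)$ over all \emph{random} $z\in\mathcal E$. For $0<\lambda\le\frac12$ we have $\sum_{n\in\mathbb Z}\lambda^{|n|}\le e^{4\lambda}$. So if the numbers $\lambda_a\in(0,\frac12]$ are functions of a random variable $y$, Gibbs' inequality gives
\begin{equation}\label{eq:gibbs}
\Ent([z]_m\mid y)\le\E\sum_a\big(N_a\log(1/\lambda_a)+4\lambda_a\big).
\end{equation}
The choice $\lambda_a=1/d$ shows that $\eta(m)\le m\ell+4$.

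\emph{Step 3: a recursion.} We claim that
\begin{equation}\label{eq:rec}
\eta(m)\le\eta(m/2)+C\Big(m\log\big(e+\tfrac p{\delta m}\big)+\frac{\delta p}{\log\ell}+1\Big).
\end{equation}
Given $z$, draw $y=[z^*]_{m/2}$ independently of $[z]_m$, and set
\[
U_a=(Ry)_a^2+2\sigma\sum_bR_{ab}^2|y_b|,\qquad\lambda_a=\min\Big\{\frac12,\ \frac1d+\frac{U_a}{\sigma^2}\Big\}.
\]
Condition on $z$, and let $V_a=2\sigma\sum_bR_{ab}^2|z_b^*|$. This is both the variance of $(Ry)_a$ and the mean of the second term of $U_a$. That second term has variance at most $4\sigma^2\rho^2V_a$. Since $\sum_aV_a\le2\mu p/m$, we get
\begin{equation}\label{eq:lambda}
\E\sum_a\lambda_a\le1+\sigma^{-2}(1+4\mu p/m)\le1+5m .
\end{equation}

Fix $a$ with $z_a\neq0$, and let $\tau_a=\delta/(n_a\ell\log\ell)$. The definition of $\delta$ gives $\rho/(\delta n_a)\le\tau_a$. We show that
\begin{equation}\label{eq:small}
\prob{U_a\le\tau\delta^2z_a^2}\le8\tau\qquad\text{for all }\tau\ge\tau_a .
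\end{equation}
We may assume that $\tau\le1/4$, and we apply Chebyshev's inequality in two cases.
\begin{itemize}
\item Suppose that $V_a\le2\tau\delta^2z_a^2$. By \eqref{eq:eigen}, the event forces $(Ry)_a$ to differ from its mean by at least $\delta|z_a|/2$. This has probability at most $4V_a/(\delta z_a)^2\le8\tau$.
\item Suppose that $V_a>2\tau\delta^2z_a^2$. The event forces the second term of $U_a$ to be at most half its mean. This has probability at most $16\sigma^2\rho^2/V_a\le8\tau_a^2/\tau\le8\tau$.
\end{itemize}

On the event $U_a\le\tau_a\delta^2z_a^2$, use the bound $\log(1/\lambda_a)\le\ell$. On its complement, integrate \eqref{eq:small}. This gives
\[
\E\log(1/\lambda_a)\lesssim\log\Big(e+\frac1{\delta n_a}\Big)+\ell\tau_a .
\]
Multiply by $n_a$ and sum over the support of $z$, which has at most $p$ elements. The function $n\mapsto n\log(e+1/(\delta n))$ is concave and increasing, so
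\[
\sum_an_a\,\E\log(1/\lambda_a)\lesssim m\log\Big(e+\frac p{\delta m}\Big)+\frac{\delta p}{\log\ell}.
\]
Now average over $z$. In view of \eqref{eq:gibbs}, \eqref{eq:lambda} and $\Ent([z]_m)\le\Ent(y)+\Ent([z]_m\mid y)$, we obtain \eqref{eq:rec}.

\emph{Step 4: conclusion.} Start from $m=\delta p$, apply \eqref{eq:rec} $\lceil\log_2\ell\rceil$ times, and finish with the bound from Step 2. Since $\delta p\ge\sqrt\ell$, the result is
\[
\eta(\delta p)\lesssim\delta p\log(e/\delta)\lesssim\sqrt\delta\,p .
\]
Let $z=z(g)$ maximize $\ip Xz$ over $\mathcal E$, and let $y=[z]_{\delta p}$. Then $\E(y\mid g)=z$ and $\E\|P^{1/2}y\|_2^2\le1+\mu/\delta\le2$. For any event $\mathcal A$ of positive probability, Jensen's inequality applied to $e^{\ip ug}$ with $u=\E(g\mid\mathcal A)$ gives $\|u\|_2^2\le2\log(1/\mathbb P(\mathcal A))$. Hence $\E\|\E(g\mid y)\|_2^2\le2\Ent(y)$. By the Cauchy-Schwarz inequality,
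\[
\E\ip Xz=\E\ip{\E(g\mid y)}{P^{1/2}y}\le2\sqrt{\eta(\delta p)}\lesssim\delta^{1/4}\sqrt p .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:typical}
Let $p$ be a positive integer, let $\cZ$ be $p$-regular, and put $T(g)=\{\pm M_z^+g:z\in\cZ\}\subset\R^\Omega$. Then $w(T(g))\lesssim\kappa\sqrt{pk}$ with probability at least $1-e^{-\sqrt p}$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:sidon}(a), the function $g\mapsto w(T(g))$ is $\mathcal O(p^{1/4}\sqrt k)$-Lipschitz. So it suffices to bound its mean.

Let $v$ be a standard Gaussian vector in $\R^\Omega$, independent of $g$, and write
\[
\ip{M_z^+g}v=\ip g{v*z}-\ip{M_z^-g}v .
\]
By conditioning on $v$, we see that the last term contributes $\mathcal O(\sqrt{pk})$ to the mean. So do the components of the vectors $z$ in $6F$. It is therefore enough to prove that
\[
\E\,w(v*\cZ')\lesssim\kappa\sqrt{pk}\qquad\text{for all }\cZ'\subset K_p\text{ with }|\cZ'|\le2e^p .
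\]

Each $\phi_b=\hat v_b/\sqrt k$ is standard normal. For $j\ge1$, let $f_j(b)=\min\{1,(|\phi_b|-j)_+\}$ and $P_j=H\diag(f_j)H$. For every integer $i\ge1$ we have $\phi_b^2\le i^2+\sum_{j\ge i}(2j+1)f_j(b)$. Given $v$, the covariance of $v*g$ is $kH\diag(\phi^2)H$. So Proposition~\ref{prop:gauss}(b) gives
\begin{equation}\label{eq:layers}
k^{-1/2}w(v*\cZ')\le i\,w(\cZ')+\sum_{j\ge i}\sqrt{2j+1}\;w(P_j^{1/2}\cZ').
\end{equation}

The matrix $P_j$ has constant diagonal $\mu_j$, and $\E\mu_j\le e^{-j^2/2}$. Therefore
\[
\E\,w(P_j^{1/2}\cZ')\le\sqrt p\;\E\|P_j^{1/2}g\|_\infty\lesssim\sqrt{p\ell}\,e^{-j^2/4}.
\]
Put $j_*=\lceil2\sqrt{\log\ell}\rceil$. The terms of \eqref{eq:layers} with $j\ge j_*$ then have total mean $\mathcal O(\sqrt p)$. Taking $i=j_*$ proves the claim with $\kappa=\sqrt{\log\ell}$.

Now let $k\ge\ell^4$ and take $i=1$. An off-diagonal entry of $P_j$ has the form $d^{-1}\sum_bf_j(b)(-1)^{\ip ab}$ with $a\ne0$. Its mean is zero, because $\E f_j(b)$ does not depend on $b$. It is also a $k^{-1/2}$-Lipschitz function of $v$. So the largest modulus $\rho_j$ of these entries satisfies $\E\rho_j\lesssim\sqrt{\ell/k}\le\ell^{-3/2}$. By Lemma~\ref{lem:noloss} and Jensen's inequality,
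\[
\E\,w(P_j^{1/2}\cZ')\lesssim\sqrt p\,\big(e^{-j^2/8}+\ell^{-1/20}\big).
\]
Hence the terms of \eqref{eq:layers} with $j<j_*$ also have total mean $\mathcal O(\sqrt p)$.
\end{proof}

We now assemble the two upper bounds.

\begin{proof}[Proof of Theorem~\ref{thm:width}]
\emph{Step 1: decoupling.} Define the bilinear form $Y(z,z')=\ip{M_zg}{M_{z'}g'}$. For unit $z$ we have $\|M_z\|_F^2=k$. We apply \eqref{eq:conv} and Proposition~\ref{prop:signs}(b), replace both sign vectors by Gaussian vectors using Jensen's inequality, and use rotation invariance. This gives
\begin{equation}\label{eq:decouple}
k\,\E\Delta(S)\lesssim\E\sup_{x\in S}|Y(D'x,D'x)| .
\end{equation}
We will estimate $Y$ through the identity
\begin{equation}\label{eq:three}
Y(z,z')=\ip{M_z^-g}{M_{z'}g'}+\ip{M_z^+g}{M_{z'}^-g'}+\ip{M_z^+g}{M_{z'}^+g'} .
\end{equation}

\emph{Step 2: decomposing $S$.} Fix $t\ge1$. Let $j_0$ be the least integer with $2^{j_0}\ge t^2W^2$, and let $j_1=\max\{j_0+1,\ell\}$. Apply Proposition~\ref{prop:gauss}(d) to $S$, and let $\pi_jx$ be a nearest point to $x$ in the $j$th set. Write
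\[
x=\pi_{j_0}x+\sum_{j_0<j<j_1}(\pi_jx-\pi_{j-1}x)+(x-\pi_{j_1-1}x).
\]
Number these terms by $j=j_0,\dots,j_1$, and call $p=2^{j+1}$ the \emph{level} of the $j$th term. There are at most $\ell+1$ levels, and each is at least $t^2W^2$.

As $x$ varies, each term except the last takes at most $e^p$ values. For the last term, recall that the unit ball lies in twice the convex hull of a $\frac12$-net of the sphere, of size at most $5^d\le e^p$. We thus obtain sets $X_p$ of at most $e^p$ unit vectors such that every $x\in S$ has the form
\begin{equation}\label{eq:decomp}
x=\sum_p\alpha_px_p,\qquad x_p\in\operatorname{conv}X_p,\quad\alpha_p\ge0,\quad\sum_p\sqrt p\,\alpha_p\lesssim tW,\quad\sum_p\alpha_p\lesssim1 .
\end{equation}

\emph{Step 3: two levels at a time.} Outside an event of probability $Ce^{-t}$, all the sets $\cZ_p=D'X_p$ are $p$-regular, and the conclusions of Lemma~\ref{lem:split} and Proposition~\ref{prop:typical} hold at every level for both $g$ and $g'$. Let $p'\le p$ be levels. We bound the three terms of \eqref{eq:three} uniformly over $z\in\cZ_p$ and $z'\in\cZ_{p'}$.

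Given $D'$ and $g'$, the first term is a centered Gaussian variable with standard deviation at most $\sqrt2\|M_{z'}g'\|_2\lesssim\sqrt k+L\sqrt{p'}$. There are at most $e^{2p}$ pairs $(z,z')$. So, except with probability $e^{-p}$, this term is always $\lesssim\sqrt p(\sqrt k+L\sqrt{p'})$.

For the second term, condition on $D'$ and $g$, and let $T(g)$ be the set in Proposition~\ref{prop:typical} for $\cZ_p$. For each $z'$, the function $g'\mapsto\max_{u\in T(g)}\ip u{M_{z'}^-g'}$ is $\mathcal O(\sqrt{\theta(p)})$-Lipschitz and has mean at most $\sqrt2\,w(T(g))$. So, except with probability $e^{-p'}/\ell$, this term is always
\[
\lesssim\kappa\sqrt{pk}+\sqrt{\theta(p)(p'+\log\ell)}\lesssim\kappa\sqrt{pk}+\sqrt{\theta(p)\theta(p')} .
\]

The third term is $\lesssim\sqrt{\theta(p)\theta(p')}$ by the Cauchy-Schwarz inequality. Since $\theta(p)/p$ is decreasing,
\[
\sqrt{\theta(p)\theta(p')}\le\sqrt{p/p'}\,\theta(p')=\sqrt{pk}+L\sqrt{pp'} .
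\]
The exceptional probabilities sum to $\mathcal O(e^{-t})$ over all pairs of levels, and the case $p\le p'$ is symmetric. Thus, with probability at least $1-Ce^{-t}$,
\[
|Y(z,z')|\lesssim\kappa\sqrt k\,(\sqrt p+\sqrt{p'})+L\sqrt{pp'}\qquad\text{for all levels $p,p'$ and all }z\in\cZ_p,\ z'\in\cZ_{p'} .
\]
By bilinearity and \eqref{eq:decomp}, on this event
\[
\sup_{x\in S}|Y(D'x,D'x)|\lesssim t\kappa W\sqrt k+t^2LW^2 .
\]
Integrating in $t$ and using \eqref{eq:decouple} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Fix $t\ge1$, and put $s=t^2p$ and $\theta_*=\min\{\theta(s),s^{3/2}\}$. Note that $\theta_*\ge s$. Apply Lemmas~\ref{lem:regular} and~\ref{lem:split} with parameter $s$ to $D'S$, and consider \eqref{eq:three} with $z=z'\in D'S$.

The first two terms are conditionally Gaussian, with standard deviations $\lesssim\sqrt k+\sqrt{\theta_*}$ and $\lesssim\sqrt{\theta_*}$, respectively. The third term is $\lesssim\theta_*$. A union bound shows that, with probability at least $1-Ce^{-t}$,
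\[
\max_{z\in D'S}|Y(z,z)|\lesssim\sqrt{sk}+\theta_*\lesssim t^3\big(\sqrt{pk}+p\sqrt{\min\{p,\ell\}}\big).
\]
We conclude by \eqref{eq:decouple}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

In this section $d$ is large, and $\psi(p)=\sqrt{p/k}+p/k$. We first check that $A$ incurs at least the Gaussian distortion on a coordinate subspace.

\begin{lemma}\label{lem:base}
Let $B$ be any $4$-wise independent code matrix, and let $S_I$ be the unit sphere of $\R^I$, where $I\subset G$ and $|I|\ge2$. Then $\E\Delta(S_I)\gtrsim\psi(|I|)$.
\end{lemma}

\begin{proof}
Let $a\ne b$. By \eqref{eq:conv}, we have $k\ip{Ae_a}{Ae_b}=\pm\xi^THQH\xi$, where $Q$ is the symmetric part of $\sum_{\omega\in\Omega}e_{a+\omega}e_{b+\omega}^T$. Here $\|Q\|_F^2\ge k/2$, and the diagonal entries of $HQH$ have modulus $k/d$. Also $k\le d/4$ by \eqref{eq:sidon}. So this quadratic form has variance at least $k-2k^2/d\ge k/2$.

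Fix $a\in I$ and put $Z=\sum_{b\in I\setminus\{a\}}\ip{Ae_a}{Ae_b}^2$. Then $\E Z\gtrsim|I|/k$, while $\E Z^2\le81(\E Z)^2$ by Proposition~\ref{prop:signs}(e). Since $\Delta(S_I)\ge\sqrt Z$, the Paley-Zygmund inequality gives $\E\Delta(S_I)\gtrsim\sqrt{|I|/k}$.

Moreover, $(A^TA)_{I\times I}$ has rank at most $k$ and expected trace $|I|$. Hence $\E\Delta(S_I)\ge|I|/k-1$. The two bounds together give the claim.
\end{proof}

The additional distortion comes from vectors that are constant on the cosets of a subgroup $V$. On such a vector, all the rows indexed by $\Omega\cap V$ take the same value.

\begin{proposition}\label{prop:cosets}
Let $B$ be any $4$-wise independent code matrix. Let $V$ be a subgroup of $G$ of order $n$, where $2\le n\le\ell$, and put $q=|\Omega\cap V|$. Let $p<\sqrt d$ be a positive multiple of $n$. There is a set $S_0=-S_0$ of $2^{3p/2}$ unit vectors, all vanishing at a common coordinate, such that
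\[
\max_{x\in S_0}\|Ax\|_2^2-1\ge c\,\frac{qp}k-C\psi(p)
\]
holds in expectation, and also with probability at least $1-Ce^{-cp}$.
\end{proposition}

\begin{proof}
Let $r=2^{n/2}$, so that $r\le\sqrt d$. Choose $p/n$ disjoint families, each consisting of $r$ cosets of $V$. Together they cover $pr<d$ coordinates. Let $\cZ$ consist of the vectors $p^{-1/2}\mathbf 1_U$, where $U$ is the union of one coset from each family. Then $\cZ\subset K_p$ and $|\cZ|=2^{p/2}$.

Let $S_0$ be obtained from $\cZ$ by changing the signs of the entries in all possible ways. Then $D'S_0=S_0\supset\cZ$. Let $M_z'$ be the submatrix of $M_z$ with rows in $\Omega\setminus V$. For $z\in\cZ$, each of the other $q$ rows of $M_z$ equals $z$. So \eqref{eq:conv} gives
\begin{equation}\label{eq:lowsplit}
k\max_{x\in S_0}\|Ax\|_2^2\ge q\,f(\xi)^2+\min_{z\in\cZ}\|M_z'H\xi\|_2^2,\qquad\text{where}\quad f(\xi)=\max_{z\in\cZ}\ip{H\xi}z .
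\end{equation}

As $E$ runs over the cosets of one family, the vectors $n^{-1/2}H\mathbf 1_E$ are orthonormal. Their entries have modulus at most $\sqrt{n/d}\le r^{-1/2}$. By Proposition~\ref{prop:signs}(d), $\E\max_E\ip{H\xi}{\mathbf 1_E}\gtrsim\sqrt{n\log r}\gtrsim n$. Summing over the families gives $\E f(\xi)\gtrsim\sqrt p$. Since $f$ is convex and $1$-Lipschitz, the bound $f(\xi)^2\gtrsim p$ holds in expectation and with probability at least $1-Ce^{-cp}$.

Next, let $N_z$ be obtained from $M_z'$ by removing its singular values larger than $\sqrt2$. Then $\|M_z'H\xi\|_2\ge\|N_zH\xi\|_2$. Lemma~\ref{lem:sidon}(c) also applies to $\Omega\setminus V$, and $|z|_4^4\le p$. Hence
\[
\|N_z\|_F^2\ge k-q-4p\ge k-5p .
\]
Moreover, $\|N_z^TN_z\|\le2$ and $\|N_z^TN_z\|_F\le2\sqrt k$. By Proposition~\ref{prop:signs}(c) and a union bound, the minimum in \eqref{eq:lowsplit} is at least $k-C(\sqrt{pk}+p)$, both in expectation and with probability at least $1-2e^{-p}$.
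\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider the BCH sets
\[
\Gamma_j=\{(\alpha,\alpha^3):\alpha\in\F_{2^j}\setminus\{0\}\}\subset\F_2^{2j}.
\]
Any four or fewer distinct elements of $\Gamma_j$ are linearly independent \cite{MS}. Suppose that $2\le2^j\le k$ and $4^j\le\ell$. Choose $m$ with $k\le2^m<2k$, and a subset $\Gamma'\subset\Gamma_m$ of size $k-2^j+1$. Since $4^{j+m}\le4\ell k^2\le d$, we may regard
\begin{equation}\label{eq:Omega}
\Omega=(\Gamma_j\times\{0\})\cup(\{0\}\times\Gamma')\subset\F_2^{2j}\times\F_2^{2m}
\end{equation}
as a subset of $G$. It defines a $4$-wise independent code matrix with $k$ rows. It has $q=2^j-1$ elements in a subgroup of order $n=4^j$.

(i) Take the largest $j$ with $4^j\le\ell$. Then $2^j\le k$ and $q\gtrsim\sqrt\ell$. Let $p$ be the least multiple of $n$ with $p\ge W^2$. Then $p\le W^2+\ell<\sqrt d$. Let $S_0$ be given by Proposition~\ref{prop:cosets}, and let $e_a$ be a coordinate vector orthogonal to $S_0$. Put
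\[
\alpha=\frac W{2\sqrt p},\qquad S=\big\{\sqrt{1-\alpha^2}\,e_a+\alpha y:\ y\in S_0\big\}.
\]
These are unit vectors, and $w(S)=\alpha w(S_0)\le\alpha\sqrt{2\log|S_0|}\le W$. Averaging over $\pm y$ gives
\[
\max_{x\in S}\|Ax\|_2^2\ge(1-\alpha^2)\|Ae_a\|_2^2+\alpha^2\max_{y\in S_0}\|Ay\|_2^2 .
\]
Since $\E\|Ae_a\|_2^2=1$, it follows that
\[
\E\Delta(S)\ge\alpha^2\Big(c\frac{qp}k-C\psi(p)\Big)\ge\frac{cqW^2}{4k}-C\psi(W^2).
\]
On the other hand, Lemma~\ref{lem:base} with $|I|=\lfloor W^2\rfloor$ gives a set of width at most $W$ with expected distortion $\gtrsim\psi(W^2)$. So one of the two sets has expected distortion
\begin{equation}\label{eq:general}
\gtrsim\psi(W^2)+\frac{qW^2}{k},
\end{equation}
which proves (i).

(ii) Take $|I|=\lfloor p/\log9\rfloor\ge2$. The sphere $S_I$ has a $\frac14$-net of size at most $9^{|I|}\le e^p$, and the distortion on this net is at least $\Delta(S_I)/2$. By Lemma~\ref{lem:base}, the net has expected distortion $\gtrsim\psi(p)$ for every $B$. This suffices if $p<8$.

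If $p\ge8$, use \eqref{eq:Omega} with the largest $j$ such that $4^j\le\min\{p/2,\ell\}$. Then $q\gtrsim\sqrt{\min\{p,\ell\}}$. Apply Proposition~\ref{prop:cosets} with a multiple of $n$ in $[p/4,p/2]$. It gives at most $e^p$ unit vectors with expected distortion at least $cqp/k-C\psi(p)$. As before, one of the two sets satisfies the claim.
\end{proof}

The proof of \eqref{eq:general} works for any $4$-wise independent code matrix that has $q$ row indices in a subgroup of order between $2$ and $\ell$. It therefore applies to the standard choice of $B$.

\begin{example}\label{ex:BCH}
Let $B$ be the dual BCH matrix, with its columns repeated to reach length $d$. That is, $\Omega=\Gamma_m$, $k=2^m-1$ and $2m\le\ell$. Suppose that $\ell=4^j$ and that $j$ divides $m$. Then $\F_{2^j}$ is a subfield of $\F_{2^m}$, and the subgroup $\F_{2^j}\times\F_{2^j}$ of order $\ell$ contains $\sqrt\ell-1$ elements of $\Omega$. So this matrix satisfies the bound of Theorem~\ref{thm:lower}(i).
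\end{example}

We finish by returning to the two theorems of \cite{BBCI}.

\begin{example}\label{ex:exponents}
Let $k\ge8$ and $1\le t\le k$, and let $d$ be sufficiently large in terms of $k$. Use \eqref{eq:Omega} with the largest $j$ such that $2^j\le(kt^2)^{1/3}$. Let $V$ be the corresponding subgroup of order $n=4^j$, and let $x=n^{-1/2}\mathbf 1_V$.

With probability $2^{-n}$ we have $D'x=x$, and then $k\|Ax\|_2^2\ge q\ip\xi{Hx}^2$. The variable $\ip\xi{Hx}$ is a normalized sum of $d/n$ independent signs. By the central limit theorem, it exceeds $2t\sqrt{k/q}$ with probability at least $\exp(-Ckt^2/q)$. Both $n$ and $kt^2/q$ have order $(kt^2)^{2/3}$. Hence
\[
\prob{\|Ax\|_2>1+t}\ge\exp(-Ck^{2/3}t^{4/3}),
\]
and \eqref{eq:BBCItail} is sharp throughout the range $1\le t\le k$.

Next, take $p=n=4^j$ and $k=\lceil c'p^{3/2}\rceil$ in \eqref{eq:Omega}, where $c'>0$ is a small constant and $d$ is large. Proposition~\ref{prop:cosets} gives a set $S_0$ of $2^{3p/2}$ unit vectors such that $\Delta(S_0)>3$ with probability tending to one as $j\to\infty$. If the exponent $3/4$ in \eqref{eq:BBCIchain} were replaced by some $0<\beta<3/4$, the right side for $S_0$ and fixed $\varepsilon$ would be $\mathcal O(p^{2\beta})=o(k)$. So this exponent cannot be lowered.
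\end{example}

\end{document}
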